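\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\widetilde{\mathscr{S}}_D(\alpha)}

\title{An Elementary Proof of the Sequence-Form Selection of Normal-Form Perfect Equilibria via a Logistic QRE Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbed variant of logistic quantal response equilibrium (QRE) selects normal-form perfect equilibria in finite extensive-form games with perfect recall. Hou, Cao, Dang, and Wang showed that, for almost every small auxiliary perturbation, its sequence-form system has a smooth path that leads from a prescribed interior realization plan to such an equilibrium. Their argument combines a parametric fixed-point theorem, transversality, and an error-bound analysis from earlier work. We give a short, self-contained proof. In suitable coordinates the solution set is a level set of an explicit map, so the path comes from Sard's theorem and the classification of one-manifolds. Perfection of its limit points follows from a dimension count for polynomials, with no error bound and no quantifier elimination. The proof covers almost every auxiliary perturbation, small or not. As a separate supplement, we use the o-minimality of the real exponential field to show that the path has a single limit.
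\end{abstract}

\noindent\textbf{Keywords:} extensive-form game; sequence form; normal-form perfect equilibrium; logistic QRE; Sard's theorem.

\section{Introduction}

An extensive-form game usually has many Nash equilibria. Normal-form perfection~\cite{Selten} retains those that withstand some small tremble in the players' strategies, but several candidates may remain. Logistic QRE~\cite{MP} chooses an equilibrium by following a branch of noisy responses as the noise disappears, although the equilibrium so chosen need not be perfect. Cao et al.~\cite{CCD} reconciled the two ideas by using trembles of size $t$ and noise that is exponentially small in $1/t$.

The reduced normal form can be exponentially larger than the game tree, whereas the sequence form~\cite{vS} has linear size. Ling et al.~\cite{Ling} expressed the logistic QRE of a two-player zero-sum game in sequence form through dilated entropy, and Bai et al.~\cite{Bai} obtained a related equivalence in online learning through log-partition functions. Hou et al.~\cite{HCDW} carried the perturbed variant to the sequence form of $n$-player games with perfect recall. Their main result~\cite[Theorem~5]{HCDW} states that, for almost every small auxiliary perturbation, a smooth path of solutions leads from a prescribed interior realization plan to a normal-form perfect equilibrium.

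Their proof has three parts. Mas-Colell's fixed-point theorem~\cite{MC} and a sensitivity theorem produce a connected set of solutions. The transversality theorem and two Jacobian computations make this set smooth. Finally, perfection of the limit points is referred to the error-bound analysis of~\cite{CCD}. The analogous step for proper equilibria in~\cite{HCD} invokes the error bound of Luo and Luo~\cite{LL} for polynomial systems. This last part is the delicate one. A logit response can put substantial weight on a strategy that is only slightly inferior, so it need not be $\varepsilon$-perfect for small $\varepsilon$.

We simplify the first two parts by taking one score per action as the unknown. The realization plan and the multipliers are explicit functions of the scores, the constraints disappear, and the Jacobian at the starting point is the identity. For the third part, we minimize the squared violation of the equilibrium conditions near a limit point. Because $d+2$ polynomials in $d+1$ variables are algebraically dependent, the minimum satisfies a polynomial equation with $t$. It is also exponentially small along the sequence considered, so it must eventually vanish. Beyond calculus and linear algebra, the whole proof uses only Sard's theorem and the classification of one-manifolds.

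The ingredients have precedents. The recursion in Lemma~\ref{lem:score} is the logarithmic form of the partition-function recursion in~\cite{HCDW}; see also~\cite{Ling,Bai}. Payoff-like coordinates on an equilibrium graph go back to Kohlberg and Mertens~\cite{KM}, and Solan and Solan~\cite{SS} used them for logit equilibria. The one-manifold argument is the standard one of Chow et al.~\cite{CMY}. The idea of comparing logit responses with exact equilibria of the trembled game comes from~\cite{CCD,HCDW}. The statement of Lemma~\ref{lem:exact} also follows from known error bounds~\cite{LL}, and the passage from an algebraic minimum to a power lower bound goes back to H\"ormander~\cite{Hor}. Algebraicity of optimal values is usually obtained from quantifier elimination or projective duality~\cite{RS}; here it is proved directly.

Section~\ref{sec:prelim} fixes the notation and recalls the equilibrium system. Section~\ref{sec:score} rewrites the system in terms of scores. Section~\ref{sec:path} proves the main theorem, and Section~\ref{sec:limit} adds two facts about the limit. Section~\ref{sec:conclusion} gives closing remarks.

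\section{Preliminaries and the Equilibrium System}\label{sec:prelim}

\subsection{Game Representations and Normal-Form Perfection}

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall, possibly with chance moves. Different information sets have disjoint action sets. By perfect recall, a nonempty sequence of a player's own actions is determined by its last action, and we identify the two. Table~\ref{tab:notation} lists the notation. Smooth means $C^\infty$.

\begin{table}[ht]
\centering\small
\caption{Notation for the Normal Form and the Sequence Form}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Explanation\\
\midrule
$A(I)$, $A^i$ & Actions at information set $I$; all actions of player $i$\\
$\varpi_I$ & The owner's sequence before $I$, either an action or $\emptyset$\\
$M(a)$, $m(a)$ & Information sets $J$ with $\varpi_J=a$; their number\\
$M_i(\emptyset)$ & Information sets $I$ of player $i$ with $\varpi_I=\emptyset$\\
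$n_0$, $m_0$ & Total numbers of actions and of information sets, chance excluded\\
$S^i$, $u^i$ & Reduced pure strategies and expected payoff of player $i$\\
$\Xi$ & Mixed-strategy profiles\\
$\Lambda$, $\Lambda_{++}$ & Realization-plan profiles; the strictly positive ones\\
\bottomrule
\end{tabular}
\end{table}

A reduced pure strategy $s\in S^i$ is a subset of $A^i$. At each information set $I$ of player $i$, it contains exactly one action if $\varpi_I\in s\cup\{\emptyset\}$, and none otherwise. For $z\in\R^{n_0}$ we write $z[s]=\sum_{a\in s}z_a$.

A realization-plan profile, or \emph{plan}, is a vector $\gamma\in\R^{n_0}_+$ with $\sum_{a\in A(I)}\gamma(a)=\gamma(\varpi_I)$ for every $I$, where $\gamma(\emptyset)=1$. The plan of $\sigma\in\Xi$ is given by $\gamma(a)=\sum_{s\ni a}\sigma^i(s)$ for $a\in A^i$. Positive plans correspond bijectively to positive behavior strategies through $b_\gamma(a)=\gamma(a)/\gamma(\varpi_I)$ for $a\in A(I)$. The inverse map multiplies $b_\gamma$ along sequences. For $\gamma\in\Lambda_{++}$, put
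\[
\sigma^i(\gamma;s)=\prod_{a\in s}b_\gamma(a),\qquad s\in S^i.
\]
This is the distribution obtained by drawing an action independently at every information set and discarding those that the player's earlier draws make unreachable. Hence $\sigma(\gamma)\in\Xi$, and its plan is $\gamma$.

For $\varpi\in A^i\cup\{\emptyset\}$, the sequence payoff $g^i(\varpi,\gamma^{-i})$ is a sum over the terminal histories at which player $i$'s sequence is $\varpi$. Each contributes its payoff to $i$, multiplied by its chance probability and by the opponents' realization weights. Grouping terminal histories by $\varpi$ gives
\begin{equation}\label{eq:payoff}
u^i(s,\sigma^{-i})=g^i(\emptyset,\gamma^{-i})+\sum_{a\in s}g^i(a,\gamma^{-i})
\quad\text{whenever $\gamma$ is the plan of $\sigma$.}
\end{equation}

\begin{definition}
A totally mixed profile is \emph{$\varepsilon$-perfect} if every pure strategy that is not a best response to it has probability at most $\varepsilon$. A \emph{normal-form perfect equilibrium} is a limit of $\varepsilon_k$-perfect profiles with $\varepsilon_k\to0$.
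\end{definition}

\subsection{The Logistic QRE Variant and Its Sequence-Form System}

Fix $\gamma^0\in\Lambda_{++}$, and put $b^0=b_{\gamma^0}$ and $\sigma^0=\sigma(\gamma^0)$. Fix also $\varepsilon_0\in(0,1)$ and trembles $\eta^i(s)>0$ with $\sum_{s\in S^i}\eta^i(s)=\varepsilon_0$. With $\eta_w(a)=\sum_{s\ni a}\eta^i(s)$, define
\[
\pi(\sigma,t)=(1-t\varepsilon_0)\sigma+t\eta,\qquad
\pi_w(\gamma,t)=(1-t\varepsilon_0)\gamma+t\eta_w .
\]
If $\gamma$ is the plan of $\sigma$, then $\pi_w(\gamma,t)$ is the plan of $\pi(\sigma,t)$. The payoffs against trembling opponents are the polynomials
\[
U^i(s;\sigma,t)=u^i\bigl(s,\pi(\sigma,t)^{-i}\bigr),\qquad
G_a(\gamma,t)=g^i\bigl(a,\pi_w(\gamma,t)^{-i}\bigr)\quad(a\in A^i).
\]

For $t>0$, let $c(t)=e^{1-1/t}$ and $\lambda(t)=(1-c(t))/c(t)$. Given an auxiliary perturbation $\alpha\in\R^{n_0}$ and $t\in(0,1]$, consider the profiles $\sigma\in\Xi$ that satisfy, for every player $i$,
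\begin{equation}\label{eq:qre}
\sigma^i(s)\ \propto\ \sigma^{0i}(s)\exp\bigl(\lambda(t)U^i(s;\sigma,t)-(1-t)\alpha[s]\bigr),\qquad s\in S^i .
\end{equation}
For $\alpha=0$, this is the logistic QRE variant of~\cite{CCD}. The sequence-form system of~\cite{HCDW} asks for $\gamma\in\Lambda_{++}$ and $\nu\in\R^{m_0}$ such that, for every $I$ and $a\in A(I)$,
\begin{equation}\label{eq:system}
\begin{aligned}
(1-c(t))G_a(\gamma,t)&-c(t)(1-m(a))-c(t)\ln\frac{b_\gamma(a)}{b^0(a)}\\
&-\nu_I+\sum_{J\in M(a)}\nu_J-c(t)(1-t)\alpha_a=0 .
\end{aligned}
\end{equation}
Let $\Sol$ be the set of its solutions $(\gamma,\nu,t)$ with $0<t\le1$, and let $\mathscr{S}_D(\alpha)$ be the closure of this set.

\section{A Score Formulation of the Logistic QRE Variant}\label{sec:score}

Define the vector of \emph{scores}
\[
Z(\gamma,t)=\lambda(t)G(\gamma,t)-(1-t)\alpha .
\]
Substitute $\nu_I=c(t)(v_I-1)$ in System~\eqref{eq:system} and divide by $c(t)$. With $z=Z(\gamma,t)$, the system becomes
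\begin{equation}\label{eq:score}
\ln\frac{b_\gamma(a)}{b^0(a)}=z_a+\sum_{J\in M(a)}v_J-v_I\qquad\text{for all $I$ and $a\in A(I)$.}
\end{equation}
We first solve these equations with $z$ regarded as a free vector.

\begin{lemma}\label{lem:score}
For each $z\in\R^{n_0}$, Equations~\eqref{eq:score} have exactly one solution $(\gamma,v)=(L(z),V(z))$ in $\Lambda_{++}\times\R^{m_0}$. The maps $L$ and $V$ are smooth, $L(0)=\gamma^0$, and $|V_I(z)|\le\|z\|_1$. Moreover, for every player $i$,
\begin{equation}\label{eq:gibbs}
\sigma^i(L(z);s)\ \propto\ \sigma^{0i}(s)\,e^{z[s]},\qquad s\in S^i .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $b_\gamma(a)$ prescribed by~\eqref{eq:score} are positive. They sum to one on $A(I)$ exactly when
\[
v_I=\ln\sum_{a\in A(I)}b^0(a)\exp\Bigl(z_a+\sum_{J\in M(a)}v_J\Bigr).
\]
Backward induction determines $v$, and then $b_\gamma$ and $\gamma$, uniquely and smoothly. The same induction bounds $|v_I|$ by the sum of $|z_a|$ over the owner's actions at or after $I$. In particular, $z=0$ gives $v=0$ and $\gamma=\gamma^0$.

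Now add~\eqref{eq:score} over $a\in s$. Each $v_J$ with $\varpi_J\in s$ occurs once with each sign, so
\[
\ln\frac{\sigma^i(\gamma;s)}{\sigma^{0i}(s)}=z[s]-\sum_{I\in M_i(\emptyset)}v_I .
\]
The last sum does not depend on $s$, which proves~\eqref{eq:gibbs}.
\end{proof}

This yields the sequence-form characterization of the variant. Below, $\mathbf 1$ is the all-ones vector.

\begin{theorem}\label{thm:equiv}
Let $\alpha\in\R^{n_0}$ and $t\in(0,1]$. A pair $(\gamma,\nu)$ solves System~\eqref{eq:system} if and only if
\begin{equation}\label{eq:fixed}
\gamma=L(z)\quad\text{and}\quad\nu=c(t)\bigl(V(z)-\mathbf 1\bigr),\qquad\text{where } z=Z(\gamma,t).
\end{equation}
The profiles $\sigma(\gamma)$ obtained from these solutions are exactly the solutions of~\eqref{eq:qre}.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:score} applied to the substitution above. For the second, let $\sigma\in\Xi$ have plan $\gamma$, and put $z=Z(\gamma,t)$. By~\eqref{eq:payoff}, the exponent in~\eqref{eq:qre} equals $z[s]$ plus a term independent of $s$. By~\eqref{eq:gibbs}, Equation~\eqref{eq:qre} therefore says that $\sigma=\sigma(L(z))$. Taking plans shows that this is equivalent to $\gamma=L(z)$ together with $\sigma=\sigma(\gamma)$.
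\end{proof}

\begin{remark}
The description by an artificial game~\cite[Theorem~1]{HCDW} also follows, although we do not need it. In that game, player $i$ responds to $\hat\gamma$ by maximizing a positive multiple of $\sum_{a\in A^i}\gamma(a)\bigl(z_a-\ln(b_\gamma(a)/b^0(a))\bigr)$, where $z=\lambda(t)G(\hat\gamma,t)$ and terms of weight zero are omitted. Substituting for $z_a$ from~\eqref{eq:score} and using the flow constraints turns this sum into
\[
\sum_{I\in M_i(\emptyset)}V_I(z)-\sum_{I\text{ of player }i}\gamma(\varpi_I)\sum_{a\in A(I)}b_\gamma(a)\ln\frac{b_\gamma(a)}{b_{L(z)}(a)} .
\]
Each inner sum is a relative entropy. By forward induction, the unique best response is thus player $i$'s part of $L(z)$. The Nash equilibria are therefore the plans in~\eqref{eq:fixed} for $\alpha=0$.
\end{remark}

\section{A Smooth Path to a Normal-Form Perfect Equilibrium}\label{sec:path}

We first construct the path and then show that its limit points are perfect. Two textbook facts are used~\cite{Milnor}. By Sard's theorem, almost every level set of a smooth map from an open subset of $\R^{p+1}$ to $\R^p$ is a smooth one-manifold without boundary, possibly empty. By the classification of one-manifolds, a connected smooth one-manifold with exactly one boundary point is diffeomorphic to $[0,\infty)$.

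\begin{lemma}\label{lem:path}
For every $\alpha$, the set $\Sol$ is bounded, and its only point with $t=1$ is $(\gamma^0,-\mathbf 1,1)$. For almost every $\alpha$, the connected component of this point is a smoothly embedded path $(\gamma(\theta),\nu(\theta),t(\theta))$, $\theta\in[0,\infty)$. It starts at this point, transversally to the level $t=1$, and $t(\theta)\to0$ as $\theta\to\infty$.
\end{lemma}

\begin{proof}
Let
\[
X=\{(z,t)\in\R^{n_0}\times(0,1] : z=Z(L(z),t)\}.
\]
By Theorem~\ref{thm:equiv}, the smooth maps
\[
(z,t)\mapsto\bigl(L(z),\,c(t)(V(z)-\mathbf 1),\,t\bigr)
\qquad\text{and}\qquad
(\gamma,\nu,t)\mapsto\bigl(Z(\gamma,t),t\bigr)
\]
are inverse bijections between $X$ and $\Sol$. The vector $c(t)Z(\gamma,t)$ is bounded on $\Lambda\times(0,1]$, and $|V_I(z)|\le\|z\|_1$. Hence $\Sol$ is bounded.

Since $Z(\cdot,1)\equiv0$, the only point of $X$ with $t=1$ is $(0,1)$, which corresponds to $(\gamma^0,-\mathbf 1,1)$. For the same reason, the $z$-derivative of $z-Z(L(z),t)$ at $t=1$ is the identity. By the implicit function theorem, $X$ is a smooth graph over $t$ near $(0,1)$. For $t<1$, the equation of $X$ reads
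\[
\frac{\lambda(t)G(L(z),t)-z}{1-t}=\alpha ,
\]
and the left side is a smooth map $\R^{n_0}\times(0,1)\to\R^{n_0}$ that does not involve $\alpha$. Thus, for almost every $\alpha$, the set $X$ is a smooth one-manifold whose only boundary point is $(0,1)$. The component $C$ of this point is diffeomorphic to $[0,\infty)$.

For $\delta\in(0,1)$, the set $C\cap\{t\ge\delta\}$ is closed. It is also bounded, because $Z$ is bounded on $\Lambda\times[\delta,1]$. It therefore corresponds to a compact subset of $[0,\infty)$, so $t(\theta)<\delta$ for all large $\theta$.
\end{proof}

The next lemma takes the place of the error bound. Given positive numbers $t_k\to0$, call a sequence \emph{negligible} if it is $O(t_k^q)$ for every $q$. Write $y_+=\max(y,0)$.

\begin{lemma}\label{lem:exact}
Let $p_1,\dots,p_\ell$ be real polynomials in $(x,t)\in\R^d\times\R$. Suppose that $x_k\to x^*$, that $0<t_k\to0$, and that $p_j(x_k,t_k)_+$ is negligible for each $j$. Then, for every $r>0$ and all large $k$, there is an $x$ with $\|x-x^*\|_2\le r$ and $p_j(x,t_k)\le0$ for all $j$.
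\end{lemma}

\begin{proof}
Put $p_0(x,t)=\|x-x^*\|_2^2-r^2$ and
\[
F(x,t)=\sum_{j=0}^{\ell}\bigl(p_j(x,t)_+\bigr)^2,\qquad \mu(t)=\min_{x\in\R^d}F(x,t).
\]
The function $F$ is continuously differentiable and grows at least like $\|x\|_2^4$, so the minimum is attained. Since $0\le\mu(t_k)\le F(x_k,t_k)$, the sequence $\mu(t_k)$ is negligible. We must show that it is eventually zero.

\emph{Step 1: a relation between $F$ and its gradient.} Any $d+2$ polynomials in $d+1$ variables satisfy a nonzero polynomial relation. Indeed, the $B^{d+2}$ products of their powers with exponents less than $B$ lie in a space of dimension $O(B^{d+1})$, so they are linearly dependent for large $B$. For each $E\subseteq\{0,\dots,\ell\}$, apply this to $t$, $f_E=\sum_{j\in E}p_j^2$, and the $d$ entries of $\nabla_xf_E$. At any point, $(F,\nabla_xF)$ equals $(f_E,\nabla_xf_E)$ for $E=\{j:p_j>0\}$. The product of the finitely many relations is therefore a nonzero polynomial $Q$ with
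\begin{equation}\label{eq:relation}
Q\bigl(t,F(x,t),\nabla_xF(x,t)\bigr)=0\qquad\text{for all }(x,t).
\end{equation}

\emph{Step 2: a relation for $\mu$.} The polynomial $Q(t,y,0)$ may vanish identically, so we approach the minimum through points with small prescribed gradient. Choose $w\in\R^d$ such that $Q(t,y,w)$ is not the zero polynomial in $(t,y)$. Extracting the largest powers of $\varepsilon$ and then of $y$, write
\begin{equation}\label{eq:factor}
Q(t,y,\varepsilon w)=\varepsilon^{h}\bigl(y^{h'}P(t,y)+\varepsilon R(t,y,\varepsilon)\bigr),\qquad P(t,0)\not\equiv0,
\end{equation}
with polynomials $P$ and $R$. Fix $t$ and a minimizer $\bar x$ of $F(\cdot,t)$. For $0<\varepsilon\le1$, let $x_\varepsilon$ minimize $F(x,t)-\varepsilon\,w\cdot x$. Then
\[
\nabla_xF(x_\varepsilon,t)=\varepsilon w,\qquad
\mu(t)\le F(x_\varepsilon,t)\le\mu(t)+\varepsilon\,w\cdot(x_\varepsilon-\bar x).
\]
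The growth of $F$ keeps $x_\varepsilon$ bounded, so $F(x_\varepsilon,t)\to\mu(t)$ as $\varepsilon\to0$. Evaluate~\eqref{eq:relation} at $x_\varepsilon$, divide by $\varepsilon^h$, and let $\varepsilon\to0$. By~\eqref{eq:factor},
\[
P(t,\mu(t))=0\qquad\text{whenever }\mu(t)>0 .
\]

\emph{Step 3: conclusion.} Suppose that $\mu(t_k)>0$ along a subsequence. Along it,
\[
P(t_k,0)=P(t_k,0)-P(t_k,\mu(t_k))=O(\mu(t_k))
\]
is negligible. This is impossible, because the nonzero polynomial $P(t,0)$ vanishes only to finite order at $t=0$.
\end{proof}

\begin{lemma}\label{lem:perfect}
Fix any $\alpha\in\R^{n_0}$. Suppose that $\sigma_k$ satisfies~\eqref{eq:qre} at $t_k\in(0,1)$, that $t_k\to0$, and that $\sigma_k\to\sigma^*$. Then $\sigma^*$ is a normal-form perfect equilibrium.
\end{lemma}

\begin{proof}
Consider the conditions
\begin{equation}\label{eq:exact}
\sigma\in\Xi,\qquad
\sigma^i(s)\bigl(U^i(s';\sigma,t)-U^i(s;\sigma,t)\bigr)\le0\quad\text{for all $i$ and $s,s'\in S^i$.}
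\end{equation}
They form a finite system of polynomial inequalities in $(\sigma,t)$, and $\sigma_k$ satisfies those that define $\Xi$. Let $K=e^{\|\alpha\|_1}/\min_{i,s}\sigma^{0i}(s)$. If $\Delta=U^i(s';\sigma_k,t_k)-U^i(s;\sigma_k,t_k)$ is positive, then~\eqref{eq:qre} gives
\[
\sigma^i_k(s)\,\Delta\le\frac{\sigma^i_k(s)}{\sigma^i_k(s')}\,\Delta
\le K\Delta e^{-\lambda(t_k)\Delta}\le\frac{K}{\lambda(t_k)}=\frac{K}{e^{1/t_k-1}-1}.
\]
The right side is negligible. By Lemma~\ref{lem:exact}, for every $r>0$ there are $t\in(0,r)$ among the $t_k$ and a solution $\sigma$ of~\eqref{eq:exact} at $t$ with $\|\sigma-\sigma^*\|_2\le r$.

The profile $\pi(\sigma,t)$ is totally mixed. If $s$ is not a best response to it, then~\eqref{eq:exact} forces $\sigma^i(s)=0$, so $s$ has probability $t\eta^i(s)\le t$. Hence $\pi(\sigma,t)$ is $t$-perfect. As $r\to0$, these profiles tend to $\sigma^*$.
\end{proof}

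We arrive at the main theorem of~\cite{HCDW}, with no restriction on $\|\alpha\|$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite extensive-form game with perfect recall, and fix $\gamma^0\in\Lambda_{++}$ and $\eta$ as in Section~\ref{sec:prelim}. For almost every $\alpha\in\R^{n_0}$, the set $\mathscr{S}_D(\alpha)$ contains a bounded smooth path $(\gamma(\theta),\nu(\theta),t(\theta))$, $\theta\in[0,\infty)$, which starts at $(\gamma^0,-\mathbf 1,1)$, the unique solution with $t=1$, and along which $0<t(\theta)\to0$. Every limit point of $\sigma(\gamma(\theta))$ as $\theta\to\infty$ is a normal-form perfect equilibrium of $\Gamma$.
\end{theorem}

\begin{proof}
Take the path of Lemma~\ref{lem:path}. By Theorem~\ref{thm:equiv}, $\sigma(\gamma(\theta))$ satisfies~\eqref{eq:qre} at $t(\theta)$. Limit points exist because $\Xi$ is compact, and Lemma~\ref{lem:perfect} shows that each is perfect.
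\end{proof}

\section{Two Further Properties of the Limit}\label{sec:limit}

In~\cite{HCDW}, the assertion that the path leads to a perfect equilibrium is proved in the sense of limit points, as in Theorem~\ref{thm:main}. We now show that two stronger readings also hold. First, it does not matter which mixed strategy represents a limiting plan.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\gamma^*$ be a limit point of $\gamma(\theta)$ as $\theta\to\infty$. Every $\sigma'\in\Xi$ with plan $\gamma^*$ is a normal-form perfect equilibrium.
\end{corollary}

\begin{proof}
Passing to a subsequence gives a perfect equilibrium $\sigma^*$ with plan $\gamma^*$. Let $\rho_k\to\sigma^*$ be $\varepsilon_k$-perfect, with $\varepsilon_k\to0$. Choose $\delta_k\to0$ such that $\tau_k=\rho_k-(1-\delta_k)\sigma^*$ is strictly positive. Each $\tau_k^i$ has total mass $\delta_k$. For large $k$, the profile $\rho_k'=(1-\delta_k)\sigma'+\tau_k$ is totally mixed and has the same plan as $\rho_k$. Also, $\rho_k$ exceeds $\varepsilon_k$ on the support of $\sigma^*$, so $\sigma^*$ is a best response to $\rho_k$. By~\eqref{eq:payoff}, expected payoffs depend only on plans, so $\sigma'$ is a best response to $\rho_k'$. Thus $\rho_k'$ is $\delta_k$-perfect, and $\rho_k'\to\sigma'$.
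\end{proof}

Second, the path converges. This is the only place where we use a deeper result. By Wilkie's theorem~\cite{Wilkie}, the real field with exponentiation is o-minimal. Consequently, every subset of a Euclidean space defined by a first-order formula in real constants, $+$, $\cdot$, $<$, and $\exp$ has finitely many connected components~\cite[Chapter~3]{vdD}. The argument below is a standard use of this fact.

\begin{theorem}\label{thm:converge}
For almost every $\alpha$, both the path of Theorem~\ref{thm:main} and the profiles $\sigma(\gamma(\theta))$ converge as $\theta\to\infty$.
\end{theorem}

\begin{proof}
Let $f$ be a coordinate of $\gamma$, $\nu$, or $\sigma(\gamma)$, and let $y\in\R$. The set $\Sol\cap\{f=y\}$ is defined by a formula of the above kind, so it has finitely many components. The path is a component of $\Sol$, so each of these either lies in the path or misses it. Hence the parameters $\theta$ at which $f=y$ form a finite union of intervals, which is either bounded or contains a half-line.

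If $\liminf f<y<\limsup f$ along the path, this set of parameters is unbounded by the intermediate value theorem, and it contains no half-line. No such $y$ can therefore exist. Since $f$ is bounded, it converges.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finite games with perfect recall and almost every auxiliary perturbation, the selection theorem of Hou et al.\ rests on two observations. In score coordinates the perturbation is an explicit function of the unknowns, so Sard's theorem supplies the path. A dimension count then shows that exponentially accurate solutions of the trembled equilibrium conditions have exact solutions nearby, which gives perfection. The second observation concerns arbitrary polynomial inequalities, so it may also replace error bounds in the analysis of other path-following methods for equilibrium refinements.

\end{document}
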